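\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\pred}{\mathrm{p}}
\newcommand{\qb}{q_{\mathrm{b}}}
\newcommand{\opt}{\theta^\dagger}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\inte}{\operatorname{int}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Safe Newton-Based Extremum Seeking with Delayed Noise-Free Measurements: Sharp Settling Times for Reachable Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown strongly convex map of $n\ge2$ parameters is to be minimized under an unknown, possibly nonconvex safety constraint. Both maps are $C^3$ with known derivative and convexity bounds, and both are measured without noise after a known delay $D$ of any length. The parameter starts at a strictly safe interior point and has speed at most $\bar v$. A sampled-data Newton-based controller is constructed that is strictly safe at all times. If a strictly safe path leads to the minimizer, the parameter converges to it exactly, whatever the shape of the obstacles. For a path of unknown clearance $\rho$ (barrier value of order at least $\rho^3$), accuracy $\varepsilon$ is reached by time $D\log_q\ln(1/\varepsilon)+O(D\rho^{-n}+\rho^{1-n}/\bar v)$, where $q=2n/(n-1)$. For small $\rho,\varepsilon$ and $\bar vD\le\e^{1/\rho}$, a worst-case lower bound for all deterministic safe controllers matches the first term exactly and the second up to a constant factor. If the constraint is regular and the best reachable point is a unique, nondegenerate point of the safety boundary inside the parameter set, the same controller converges to it with order $\min\{3,2(n-1)/(n-2)\}$ per delay interval, read as $3$ for $n=2$. This order is also worst-case optimal.
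\end{abstract}

\section{Introduction}

Extremum seeking (ES) tunes the input of a plant from measurements of its performance alone \cite{KW}. Newton-based ES also estimates curvature in order to scale the search direction \cite{GKN}. Sampled-data ES interleaves the steps of a numerical optimizer with waiting periods \cite{TP}.

When an unknown constraint must hold during the search, the optimizer may be hidden behind an obstacle. The safety-filtered scheme of \cite{WKS} gives practical safety and practical convergence, assuming that no other constrained stationary point exists. Logarithmic barriers give strict safety with practical convergence \cite{WMN}, and the safe zeroth-order methods of \cite{Guo1,Guo2} approach Karush--Kuhn--Tucker points. Quadratic programs (QPs) built from control Lyapunov and barrier functions can have stable spurious equilibria \cite{RAT}. Navigation functions for convex obstacles \cite{Ang} and hybrid designs \cite{PT} address such deadlocks. Safe exploration \cite{Sui} and safe global optimization \cite{VIT} look beyond local optima, but they count oracle calls rather than time under a delay and a rate limit.

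Delay has mostly been studied without constraints. Predictor feedback gives practical convergence \cite{OKT}. For quadratic maps, vanishing dithers give exact exponential convergence under known delays \cite{YDK} and under bounded unknown delays \cite{JFY}.

The closest work is that of Ghaffari and Oliveira \cite{GO}, who treat the two difficulties together. Their measurements are
\begin{equation}\label{eq:out}
y(t)=\ell(\theta(t-D)),\qquad z(t)=h(\theta(t-D)),
\end{equation}
with an unknown objective $\ell$ and an unknown barrier $h$. Their main result \cite[Theorem~3]{GO} assumes that the minimizer $\theta^\ast$ is interior to the safe set, that the hard constraints of a QP stay feasible, and that the prediction errors are sufficiently small after a transient. It concludes that a robust safe set is invariant and that
\begin{equation}\label{eq:old}
\limsup_{t\to\infty}\|\theta(t)-\theta^\ast\|\le\frac{\varepsilon_G+\sqrt{\gamma^{-1}(\mu_{\rm clf}+\bar\delta)}}{m_2}+\|a\|.
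\end{equation}
Here $\varepsilon_G$ bounds the gradient prediction error, $m_2$ is the convexity constant, $a$ is the dither amplitude, $\gamma$ and $\mu_{\rm clf}$ are design choices, and $\bar\delta$ bounds the relaxation variable of the QP asymptotically. No estimate of $\bar\delta$ is given, so \eqref{eq:old} does not exclude a deadlock. It also gives no convergence time.

The present paper replaces \eqref{eq:old}, for the same plant and regularity, by exact convergence to a reachable optimizer, and it determines how long this takes. Put
\begin{equation}\label{eq:q}
q_d=\frac{2d}{d-1}\quad(q_1=\infty),\qquad q=q_n,\qquad \qb=\min\{3,q_{n-1}\}.
\end{equation}
The following results hold for $n\ge2$, exact measurements, known derivative and convexity bounds, and a strictly safe interior initial point.

\begin{enumerate}
\item[\textbf{(a)}] \emph{Strict safety for every delay.}

The barrier is positive along the actual trajectory from $t=0$, and the best sampled objective value tends to the infimum over the reachable safe region. Nothing is assumed about prediction errors, feasibility, or the size of $D$.

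\item[\textbf{(b)}] \emph{Exact convergence among arbitrary obstacles.}

If $\theta^\ast$ is reachable with clearance $\rho\le1$, in the sense of Section~\ref{sec:obj}, the error remains at most $\varepsilon\le1/\e$ after time
\[
D\log_q\ln(1/\varepsilon)+C\bigl(D\rho^{-n}+\rho^{1-n}/\bar v\bigr).
\]
The controller does not know $\rho$.

\item[\textbf{(c)}] \emph{Global convergence under an active constraint.}

Suppose that the constraint is regular and that the best reachable point is a unique, nondegenerate boundary point (Assumption~\ref{as:2}). The same controller converges to it in time $D\log_{\qb}\ln(1/\varepsilon)+O(1)$, regardless of other local minima.

\item[\textbf{(d)}] \emph{Matching lower bounds.}

In the worst case, no deterministic safe controller improves the order $q$ in (b) or the order $\qb$ in (c). For small $\rho,\varepsilon$ and $\bar vD\le\e^{1/\rho}$, the remaining term in (b) is optimal up to a constant factor.
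\end{enumerate}

These results concern a new controller and not the sinusoidal loop of \cite{GO}. The controller stores its measurements, its computation time is not counted, and the constants depend on $n$.

Several tools are borrowed. Depth-first exploration of a cubical grid with a clearance parameter was used by Brown Kramer and Sabalka \cite{BKS}, who obtained sharp path-length bounds for a robot that may touch obstacles. Proposition~\ref{pr:quad} is an elementary case of known bounds for semialgebraic sets \cite[Chapter~4]{YC}. Certification of safe points by local models appears in \cite{Guo1}, and elimination of candidates by envelopes in \cite{Sui,VIT}. The lower bounds use the resisting-oracle method \cite{NY}.

Section~\ref{sec:prob} states the problem. Section~\ref{sec:pred} builds the predictors and the exploration routines, from which Section~\ref{sec:main} obtains Theorem~\ref{th:upper}. Section~\ref{sec:lower} derives the lower bounds of Theorem~\ref{th:lower}. Section~\ref{sec:case} works out an example, and Section~\ref{sec:end} closes the paper.

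\section{Problem Statement and Assumptions}\label{sec:prob}

\subsection{Preliminary Definitions and Notation}

Vectors carry the Euclidean norm, and derivatives carry the induced multilinear norm. The closed and open balls are $B(x,r)$ and $B^\circ(x,r)$, and $e_1,\dots,e_n$ is the standard basis. The parameter set $\Theta\subset\R^n$, $n\ge2$, is known, compact, and convex. The letters $c,C$ stand for positive constants that may change between occurrences. Unless stated otherwise, they depend only on $n$, $\Theta$, and the bounds $m,M$ below.

\subsection{Delayed Static Map}

The outputs are \eqref{eq:out}, with a known constant $D>0$, and
\[
\dot\theta=v,\qquad\|v\|\le\bar v,\qquad\theta(t)=\theta_0\in\inte\Theta\quad\text{for }t\le0.
\]
The componentwise rate limit in \cite{GO} defines a box. The upper bounds below apply to it through the inscribed ball, and the lower bounds through the circumscribed ball.

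\begin{assumption}\label{as:1}
The maps $\ell,h$ are $C^3$ near $\Theta$. For known constants $0<m<M$, they satisfy on $\Theta$
\[
\nabla^2\ell\succeq mI,\qquad\|\nabla^k\ell\|\le M\ \ (k=2,3),\qquad\|\nabla^kh\|\le M\ \ (k=1,2,3).
\]
The minimizer $\theta^\ast$ of $\ell$ on $\Theta$ lies in $\inte\Theta$, and $h(\theta_0)>0$.
\end{assumption}

Such a pair $(\ell,h)$ is called \emph{admissible}. A \emph{controller} is a deterministic rule that turns continuous output signals into a $\bar v$-Lipschitz path in $\Theta$, with the path up to time $t$ depending only on the outputs up to time $t$. It is \emph{safe} if $h(\theta(t))\ge0$ for all $t$ and all admissible pairs. Induction over intervals of length $D$ defines the closed loop and gives the following property.
\begin{itemize}
\item[(I)] Let $\theta$ be the trajectory of one pair of maps. Any pair that agrees with it on $\theta((-\infty,t-D])$ has the same trajectory up to time $t$.
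\end{itemize}

\subsection{Control Objective and Safety Constraint}\label{sec:obj}

The \emph{reachable region} $\Omega$ is the connected component of $\{\theta\in\inte\Theta:h(\theta)>0\}$ that contains $\theta_0$. For $r>0$, let
\[
\Theta_r=\{\theta:\ B(\theta,r)\subset\Theta,\ h(\theta)\ge Mr^3\}.
\]
Let $\Omega_r$ be the component of $\Theta_r$ that contains $\theta_0$, with $\Omega_r=\emptyset$ if $\theta_0\notin\Theta_r$. Its points are \emph{reachable with clearance $r$}. The sets $\Omega_r$ grow as $r$ decreases. Since $\Omega$ is path connected and paths are compact,
\begin{equation}\label{eq:union}
\Omega=\bigcup_{r>0}\Omega_r.
\end{equation}
The goal is to minimize $\ell$ on $\overline\Omega$. When this problem has a unique solution $\opt$, the \emph{settling time} is
\[
T(\varepsilon)=\inf\{T\ge0:\ \|\theta(t)-\opt\|\le\varepsilon\text{ for all }t\ge T\}.
\]
If $\theta^\ast\in\Omega$, then $\opt=\theta^\ast$ and no further hypothesis is needed. The next assumption is used only for an active constraint.

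\begin{assumption}\label{as:2}
(i) For each $\xi\in\overline\Omega$ with $h(\xi)=0$, some $\xi'\in\Theta$ satisfies $\nabla h(\xi)^\top(\xi'-\xi)>0$.

(ii) The minimizer $\opt$ of $\ell$ on $\overline\Omega$ is unique and lies in $\inte\Theta$. It satisfies $h(\opt)=0$ and $\nabla\ell(\opt)=\lambda\nabla h(\opt)$ with $\lambda>0$. The matrix $W=\nabla^2\ell(\opt)-\lambda\nabla^2h(\opt)$ is positive definite on $\nabla h(\opt)^\perp$.
\end{assumption}

\section{Prediction and Safe Exploration}\label{sec:pred}

Assumption~\ref{as:1} holds in this section and the next. The controller either moves along a polygonal path at speed $\bar v$ or \emph{waits}, that is, rests for time $D$. After a wait, the values of $\ell$ and $h$ at all visited points are known. The elapsed time is
\begin{equation}\label{eq:time}
D\times(\text{number of waits})+(\text{path length})/\bar v.
\end{equation}

\subsection{Predictor Design}

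Let $B(x,s)\subset\Theta$, and suppose that a bound $h(x)\ge b>0$ is known. Set $a=\min\{s/(4n^2),b/(2M)\}$. A \emph{probe} at the \emph{site} $x$ with \emph{resolution} $s$ makes straight round trips from $x$ to the points $x\pm ae_i$ and $x+a(e_i+e_j)$, $i<j$. Its length is at most $4n^2a\le s$. It stays in $B^\circ(x,s)$, and $h\ge b-\sqrt2Ma>0$ along it.

For $f\in\{\ell,h\}$, the data give a vector $\hat G_f$ and a symmetric matrix $\hat H_f$:
\begin{gather*}
(\hat G_f)_i=\frac{f(x+ae_i)-f(x-ae_i)}{2a},\qquad
(\hat H_f)_{ii}=\frac{f(x+ae_i)-2f(x)+f(x-ae_i)}{a^2},\\
(\hat H_f)_{ij}=\frac{f(x+ae_i+ae_j)-f(x+ae_i)-f(x+ae_j)+f(x)}{a^2}\qquad(i\ne j).
\end{gather*}
The predictor is
\[
f_x^\pred(\theta)=f(x)+\hat G_f^\top(\theta-x)+\tfrac12(\theta-x)^\top\hat H_f(\theta-x).
\]
By Taylor's formula, the entries of $\hat G_f$ and $\hat H_f$ have errors at most $Ma^2/6$ and $Ma$. Hence $\|\hat G_f-\nabla f(x)\|\le Ms^2/6$ and $\|\hat H_f-\nabla^2f(x)\|\le Ms$. Adding the Taylor remainders at $\theta$ gives, for every $\theta\in\Theta$,
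\begin{equation}\label{eq:err}
|f(\theta)-f_x^\pred(\theta)|\le\tfrac M6\bigl(s+\|\theta-x\|\bigr)^3,\qquad
\|\nabla f(\theta)-\nabla f_x^\pred(\theta)\|\le\tfrac M2\bigl(s+\|\theta-x\|\bigr)^2.
\end{equation}
The \emph{Newton point} of the probe is $\zeta=x-\hat H_\ell^{-1}\hat G_\ell$. Put $\kappa=16(M/m)^3$.

\begin{proposition}\label{pr:newton}
Let $s\le m/(2M)$. If $\|\nabla\ell(x)\|\le Ms$, then $\|\hat G_\ell\|\le2Ms$. If $\|\hat G_\ell\|\le2Ms$, then $\|\zeta-\theta^\ast\|\le\kappa s^2$.
\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:err}. In the second, $\|\nabla\ell(x)\|\le3Ms$, so strong convexity gives $s+\|x-\theta^\ast\|\le4Ms/m$. By \eqref{eq:err}, the vector $\hat H_\ell(\theta^\ast-\zeta)=\nabla\ell_x^\pred(\theta^\ast)$ has norm at most $8M^3s^2/m^2$. Finally, $\hat H_\ell\succeq(m/2)I$.
\end{proof}

\subsection{Survey of the Reachable Region}

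Passages in $\Theta_r$ may be much thinner than $r$, so the exploration cannot follow grid lines. It follows superlevel sets of the predictors instead.

\begin{proposition}\label{pr:quad}
Let $Q\subset\R^n$ be a closed cube, $g$ a polynomial of degree at most two, and $A=\{\theta\in Q:g(\theta)\ge0\}$. Then $A$ has at most $3^n$ components. Any two points of a component are joined inside it by at most $2n3^n$ segments.
\end{proposition}

\begin{proof}
The cube has $3^n$ faces, including itself and its vertices. Call a point a \emph{hub} if it is a vertex, or if it maximizes $g$ on a face on which $g$ is strictly concave. There are at most $3^n$ hubs.

Let $x\in A$ lie in the relative interior of a face of positive dimension. If $g$ is strictly concave there, the segment from $x$ to the hub of the face lies in $A$. Otherwise $g$ is convex along some line through $x$ parallel to the face. It is then nondecreasing along one of the two rays from $x$, and this ray leads within $A$ to a face of lower dimension. Thus $x$ is joined to a hub by at most $n$ segments in $A$.

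For a hub $\xi\in A$, let $A_\xi$ be the set of points joined to it in this way. These sets are compact and connected, and they cover $A$. This bounds the number of components. The sets $A_\xi$ in one component form a finite closed cover of it, so their intersection graph is connected. Each of them can be crossed with $2n$ segments.
\end{proof}

Let $r\le1$ and $\theta_0\in\Theta_r$. Tile $\R^n$ by a grid of closed cubes of diameter $r/3$, and keep those whose closed $r/2$-neighborhood lies in $\Theta$. At most $Cr^{-n}$ cubes are kept, including all that meet $\Theta_r$.

To \emph{inspect} a kept cube $Q$ from $x\in Q$ means to probe at $x$ with resolution $r/3$, to wait, and to assign $h_x^\pred$ as the model of every kept cube that meets $Q$ and has no model yet. Models are never revised during the survey. By \eqref{eq:err}, the model $h_Q$ of a cube $Q$ has error at most $Mr^3/6$ on $Q$. Therefore
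\begin{equation}\label{eq:piece}
\Theta_r\cap Q\ \subset\ \{\theta\in Q:h_Q(\theta)\ge Mr^3/2\}\ \subset\ \{h\ge Mr^3/3\}.
\end{equation}
The components of the middle set are the \emph{pieces} of $Q$.

The \emph{survey at scale $r$} is a depth-first search of the pieces. It inspects from $\theta_0$ a cube that contains $\theta_0$. The piece of that cube containing $\theta_0$ is marked and made current, with site $\theta_0$. The following rules are then repeated, with all moves supplied by Proposition~\ref{pr:quad} and with $b=Mr^3/3$ in all probes.
\begin{itemize}
\item If the current piece meets an unmarked piece $P$, move inside the current piece to a common point $x_P$. Inspect the cube of $P$ from the site $x_P$, mark $P$, and make it current.
\item Otherwise move inside the current piece to its site, and make current the piece from which it was entered. If there is no such piece, end the survey.
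\end{itemize}
Let $U$ be the union of the marked pieces at the end.

\begin{proposition}\label{pr:survey}
The survey stays in $\Omega$ and ends at $\theta_0$ after at most $Cr^{-n}$ waits and path length $Cr^{1-n}$. Any two points of $U$ are joined in $U$ by a polygonal path of length at most $Cr^{1-n}$. Moreover $\Omega_r\subset U$, so each point of $\Omega_r$ is within $r/3$ of a site.
\end{proposition}

\begin{proof}
Safety follows from \eqref{eq:piece}. There are at most $Cr^{-n}$ pieces. Each marked piece accounts for one probe, one wait, and at most two moves of length $Cr$. Following the search tree joins any two points of $U$ as claimed.

When a marked piece is left by the second rule, all kept cubes that meet it have models. Hence every piece that meets a marked piece is marked at the end. Let $\xi\in\Omega_r\cap U$. All cubes containing $\xi$ are kept and have models. By \eqref{eq:piece}, the points of $\Theta_r$ near $\xi$ lie in pieces of these cubes. The pieces are closed and finitely many, so points close enough to $\xi$ lie in pieces containing $\xi$, which are marked. Thus $\Omega_r\cap U$ is open in $\Omega_r$. It is also closed and contains $\theta_0$, so it equals $\Omega_r$.
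\end{proof}

\subsection{Sweeps}

Where safety is already certified, many probes can share one wait. Let $\Delta$ be a $d$-dimensional closed ball of radius at most $R$, with the parameter at its center, and let $0<s\le R$. Choose a maximal $s$-separated set of sites in $\Delta$ that includes the center. There are at most $(3R/s)^d$ sites, and each point of $\Delta$ is within $s$ of one of them. Since $\Delta$ is connected, joining sites at distance at most $2s$ gives a connected graph.

A \emph{sweep of $\Delta$ with resolution $s$} walks around a spanning tree of this graph, probes each site with resolution $s$, and then waits once. It ends at the center, and its length is at most
\begin{equation}\label{eq:sweep}
5\cdot3^dR^ds^{1-d}.
\end{equation}

\section{Delayed Safe Newton-Based ES}\label{sec:main}

\subsection{Controller Formulation}

Let $(x_i,s_i)$ range over the sites and resolutions of all probes that have been followed by a wait. Let $\hat\theta$ be one of these sites with the least value of $\ell$, with $\hat\theta=\theta_0$ initially. On $\Theta$, define $\sigma_i(\theta)=s_i+\|\theta-x_i\|$ and
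\[
\sigma=\min_i\sigma_i,\qquad h^+=\min_i\bigl(h^\pred_{x_i}+\tfrac M6\sigma_i^3\bigr),\qquad\ell^-=\max_i\bigl(\ell^\pred_{x_i}-\tfrac M6\sigma_i^3\bigr).
\]
By \eqref{eq:err},
\begin{equation}\label{eq:env}
h\le h^+\le h+\tfrac M3\sigma^3,\qquad\ell-\tfrac M3\sigma^3\le\ell^-\le\ell.
\end{equation}
Let $K$ be the component of $\{\theta\in\Theta:h^+(\theta)\ge0\}$ that contains $\theta_0$. The \emph{candidate set} is
\[
Z=\{\theta\in K:\ \ell^-(\theta)\le\ell(\hat\theta)\}.
\]
Both sets are compact, are determined by the data, and shrink as data arrive. Since $\overline\Omega\subset K$, the set $Z$ contains every minimizer of $\ell$ on $\overline\Omega$.

Stationarity on the boundary is measured by
\[
F=\bigl(\|\nabla h\|^2I-\nabla h\nabla h^\top\bigr)\nabla\ell+h\nabla h.
\]
The same expression formed from $\ell_x^\pred$ and $h_x^\pred$ is denoted by $F_x^\pred$.

For $s>0$, write $w=\ln(1/s)$ and $s^+=w^3s^{\qb}$. Since $2<\qb\le3$, there is $s_\ast\le1/4$, depending only on $n$, such that
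\begin{equation}\label{eq:small}
w\ge1,\qquad w^2s\le1,\qquad w^3s^3\le s^+\le s^2\qquad\text{for }0<s\le s_\ast.
\end{equation}
Using the measured value $z(0)=h(\theta_0)$, set
\[
r_0=\min\bigl\{1/(30\kappa),\ s_\ast^2,\ \dist(\theta_0,\partial\Theta),\ (h(\theta_0)/M)^{1/3}\bigr\}.
\]
The controller runs the following stage for $r=r_0,r_0/2,r_0/4,\dots$

\medskip\noindent\textbf{Step 1: survey.} Perform the survey at scale $r$.

\medskip\noindent\textbf{Step 2: interior test.} Minimize $\|\nabla\ell^\pred_{x_P}(x')\|$ over marked pieces $P$ and points $x'\in P$. Move in $U$ to $x'$, probe with resolution $r^2$, and wait. The test passes if this probe has $\|\hat G_\ell\|\le2Mr^2$ and its Newton point $\zeta_0$ is within $R_0=\kappa r^4$ of some $u\in U$. In that case go to Step~3. Otherwise go to Step~4.

\medskip\noindent\textbf{Step 3: interior rounds.} Move in $U$ to $u$, and then straight to $\zeta_0$. Put
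\[
R_j=R_02^{-j}\exp(1-q^j),\qquad s_j=\min\bigl\{R_j,\sqrt{R_{j+1}/\kappa}\bigr\}.
\]
In round $j=0,1,\dots$, sweep $B(\zeta_j,R_j)$ with resolution $s_j$. Select a site of this sweep with $\|\hat G_\ell\|\le2Ms_j$, and move straight to its Newton point $\zeta_{j+1}$. This step never ends.

\medskip\noindent\textbf{Step 4: boundary rounds.} Start with $s=\sqrt r$ and with the set $X$ of sites of the latest survey. One round consists of the following actions.
\begin{enumerate}
\item[(B1)] Call $x\in X$ \emph{eligible} if
\[
\dist(x,Z)\le s,\quad B(x,3s)\subset\Theta,\quad h(x)\ge2Ms^2,\quad\|\nabla\ell_x^\pred(x)\|>M(2s+\diam Z).
\]
Abort if no site is eligible.
\item[(B2)] Minimize $\|F_x^\pred(\zeta)\|$ over eligible $x$ and $\zeta\in B(x,s)$. Put
\[
\Lambda(\theta)=h_x^\pred(\zeta)+\nabla h_x^\pred(\zeta)^\top(\theta-\zeta),\qquad
\Delta=\{\theta\in B(\zeta,ws^2):\Lambda(\theta)=5Ms^3\}.
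\]
Abort if $\nabla h_x^\pred(\zeta)=0$ or $\Delta=\emptyset$.
\item[(B3)] Retrace the path back to the latest visit to $x$. Move straight to the center of the $(n-1)$-dimensional ball $\Delta$, and sweep $\Delta$ with resolution $s^+/2$.
\item[(B4)] Abort if now $\diam Z>\sqrt s$. Otherwise start the next round, with $s$ replaced by $s^+$ and $X$ replaced by the sites of this sweep.
\end{enumerate}
After an abort, retrace the path to where the survey ended, namely $\theta_0$, and begin the next stage.

\medskip
Ties are broken by any fixed rule. The geometric path does not depend on $D$ or $\bar v$. Every stage and every completed round contains a wait, so these operations cannot accumulate in finite time.

\subsection{Well-Posedness and Safety}\label{sec:safe}

Steps~1 and~2 stay in $\Omega$ by Proposition~\ref{pr:survey} and \eqref{eq:piece}, with $b=Mr^3/3$.

Suppose that the interior test passes. Proposition~\ref{pr:newton} gives $\|\zeta_0-\theta^\ast\|\le R_0$, and so $B(\theta^\ast,3R_0)\subset B(u,5R_0)$. Since $5R_0\le r^3/6$, the latter ball lies in $\inte\Theta$, and $h\ge Mr^3/6$ on it. In particular, \emph{the test can pass only if $\theta^\ast\in\Omega$}.

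Assume inductively that $\|\zeta_j-\theta^\ast\|\le R_j$. The sweep in round $j$ lies in $B(\theta^\ast,3R_j)$, where $b=Mr^3/6$ is valid. One of its sites is within $s_j$ of $\theta^\ast$ and hence has $\|\nabla\ell\|\le Ms_j$. By Proposition~\ref{pr:newton}, a site can be selected, and $\|\zeta_{j+1}-\theta^\ast\|\le\kappa s_j^2\le R_{j+1}$. Step~3 is therefore well defined and safe. Since $3\e R_0\le1$,
\begin{equation}\label{eq:round}
\|\theta(t)-\theta^\ast\|\le3R_j\le\exp(-q^j)\quad\text{from the start of round }j\text{ onward}.
\end{equation}

In Step~4, all sites of $X$ have resolution at most $s$. By \eqref{eq:small}, the radius $R=ws^2$ satisfies $s^+\le R\le s$ and $R^2\le s^3$. Then \eqref{eq:err} and Taylor's formula at $\zeta$ give
\begin{equation}\label{eq:lin}
|h-\Lambda|\le\tfrac43Ms^3+2Ms^2R+\tfrac12MR^2\le4Ms^3\quad\text{on }B(\zeta,R).
\end{equation}
Thus $h\ge Ms^3$ on $\Delta$, and the sweep may use $b=Ms^3$. The center $\xi$ of $\Delta$ is within $2s$ of $x$. Since $h(x)\ge2Ms^2$, for $0\le\tau\le1$,
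\[
h\bigl((1-\tau)x+\tau\xi\bigr)\ge(1-\tau)h(x)+\tau h(\xi)-2Ms^2\tau(1-\tau)>0.
\]
This segment and the sweep lie in $B^\circ(x,3s)\subset\inte\Theta$. Retracing visits no new points. Consequently $\theta(t)\in\Omega$ for all $t$.

It follows that $\hat\theta\in\Omega\cap Z$. Moreover,
\begin{equation}\label{eq:value}
\ell(\hat\theta(t))\to\min_{\overline\Omega}\ell.
\end{equation}
If Step~3 is entered, this follows from \eqref{eq:round}. If some execution of Step~4 never aborts, then $\diam Z\to0$, while $Z$ contains $\hat\theta$ and a minimizer. In the remaining case there are infinitely many surveys, whose sites are dense in $\Omega$ by \eqref{eq:union} and Proposition~\ref{pr:survey}.

\subsection{Convergence to an Interior Optimizer}\label{sec:int}

Let $\theta^\ast\in\Omega_\rho$ with $\rho\le1$. Then $\theta^\ast\in Z$. Any $x\in X$ with $\dist(x,Z)\le s$ therefore satisfies
\[
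\|\nabla\ell_x^\pred(x)\|\le M(s+\diam Z)+Ms^2/2,
\]
and it is not eligible. Thus Step~4 always aborts before moving.

The interior test passes whenever $r\le\rho$. Indeed, $\theta^\ast$ then lies in a marked piece. On every marked piece $P$, the error of $\nabla\ell^\pred_{x_P}$ is at most $Mr^2/2$. The choice of $x'$ gives $\|\nabla\ell(x')\|\le Mr^2$, and Proposition~\ref{pr:newton} shows that the test is satisfied with $u=\theta^\ast$.

Since $\theta_0\in\Theta_\rho$, one has $r_0\ge c\rho$. All scales that are used are therefore at least $\min\{r_0,\rho/2\}\ge c\rho$. Summing the bounds of Proposition~\ref{pr:survey} over these dyadic scales shows that $\zeta_0$ is reached after at most $C\rho^{-n}$ waits and path length $C\rho^{1-n}$.

By \eqref{eq:sweep}, round $j$ has length at most
\[
C\bigl(R_j+R_j^nR_{j+1}^{-(n-1)/2}\bigr)\le C2^{-j},
\]
because $q(n-1)/2=n$ makes the doubly exponential factors cancel. Hence the rounds have total length at most $C$, and each has one wait. For $\varepsilon\le1/\e$, taking $j=\lceil\log_q\ln(1/\varepsilon)\rceil$ in \eqref{eq:round} and using \eqref{eq:time} gives
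\[
T(\varepsilon)\le D\log_q\ln(1/\varepsilon)+C\bigl(D\rho^{-n}+\rho^{1-n}/\bar v\bigr).
\]

\subsection{Convergence Under an Active Constraint}\label{sec:bd}

Let Assumption~\ref{as:2} hold. Constants in this subsection may also depend on $\ell$, $h$, and $\theta_0$, but not on $D$ or $\bar v$. Here $\theta^\ast\notin\Omega$, so Step~3 is never entered.

\begin{proposition}\label{pr:shrink}
If there are infinitely many surveys, then $\max_{\theta\in Z}\|\theta-\opt\|\to0$.
\end{proposition}

\begin{proof}
The first claim is that each $\xi\in\overline\Omega$ has a convex, relatively open neighborhood $N$ in $\Theta$ on which
\begin{equation}\label{eq:eb}
\dist(\theta,\Omega)\le C_\xi\max\{0,-h(\theta)\}.
\end{equation}
If $h(\xi)>0$, take $N$ with $h>0$ on it. Then $N\cap\inte\Theta$ is convex and meets $\Omega$, so it lies in $\Omega$. It is dense in $N$, which gives \eqref{eq:eb}.

If $h(\xi)=0$, the point $\xi'$ of Assumption~\ref{as:2}(i) can be taken in $\inte\Theta$. Write $\theta^\tau=(1-\tau)\theta+\tau\xi'$. Choose $N$ and $c,\bar\tau\in(0,1)$ so that $\partial_\tau h(\theta^\tau)\ge c$ for $\theta\in N$ and $0\le\tau\le\bar\tau$. Shrink $N$ so that $h>-c\bar\tau$ on it. Then $\theta^\tau\in\inte\Theta$ and $h(\theta^\tau)>0$ whenever
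\[
\max\{0,-h(\theta)\}/c<\tau\le\bar\tau.
\]
The convex set $\{\theta^{\bar\tau}:\theta\in N\}$ meets $\Omega$, as is seen by starting from $\theta\in N\cap\Omega$. Hence it lies in $\Omega$, and so do all the points $\theta^\tau$ just described. This proves \eqref{eq:eb}.

Let $K_\infty$ be the intersection of the successive sets $K$. A nested intersection of compact connected sets is connected, and $K_\infty\supset\overline\Omega$. By \eqref{eq:union} and Proposition~\ref{pr:survey}, the limit of $\sigma(\theta)$ is at most $\dist(\theta,\Omega)$. Thus \eqref{eq:env} gives $-h(\theta)\le\frac M3\dist(\theta,\Omega)^3$ on $K_\infty$. Together with \eqref{eq:eb}, this forces $\dist(\theta,\Omega)=0$ for all $\theta\in K_\infty$ close enough to $\xi$. So $\overline\Omega$ is open and closed in $K_\infty$, and $K_\infty=\overline\Omega$.

A point $\theta$ that lies in all the sets $Z$ is therefore in $\overline\Omega$, and $\sigma(\theta)\to0$. By \eqref{eq:env} and \eqref{eq:value}, $\ell(\theta)\le\ell(\opt)$, so $\theta=\opt$. The conclusion follows because the sets $Z$ are nested and compact.
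\end{proof}

\begin{proposition}\label{pr:forever}
Some execution of Step~4 never aborts.
\end{proposition}

\begin{proof}
On a small ball $N\subset\inte\Theta$ centered at $\opt$, the norms $\|\nabla h\|$ and $\|\nabla\ell\|$ are at least $c$, and
\begin{align}
\|F(\theta)\|&\ge c\|\theta-\opt\|,\label{eq:F}\\
\ell(\theta)-\ell(\opt)+2\lambda\max\{0,-h(\theta)\}&\ge c\|\theta-\opt\|^2.\label{eq:growth}
\end{align}
To see \eqref{eq:F}, note that $F$ is unchanged if $\nabla\ell$ is replaced by $\nabla\ell-\lambda\nabla h$. With $g=\nabla h(\opt)\ne0$, it follows that $F(\opt)=0$ and that the Jacobian of $F$ there is $(\|g\|^2I-gg^\top)W+gg^\top$. If this matrix annihilates $u$, multiplication by $g^\top$ gives $g^\top u=0$. Multiplication by $u^\top$ then gives $u^\top Wu=0$, so $u=0$.

To see \eqref{eq:growth}, choose $\gamma>0$ with $W+\gamma gg^\top\succ0$. The function $\ell-\lambda h+\gamma h^2/2$ has zero gradient and a positive definite Hessian at $\opt$. Near $\opt$, one also has $-\lambda h+\gamma h^2/2\le2\lambda\max\{0,-h\}$.

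Suppose that every execution aborts. Then there are infinitely many surveys, and Proposition~\ref{pr:shrink} applies. Throughout a sufficiently late execution, $s$ and $\max_Z\|\theta-\opt\|$ are as small as required below, and $w$ is as large as required. In particular, $B(x,3s)\subset N$ whenever $\dist(x,Z)\le s$. It will be shown by induction that no round of this execution aborts and that, at the start of each round,
\begin{equation}\label{eq:inv}
\text{some }\bar x\in X\text{ satisfies }\|\bar x-\opt\|\le s\text{ and }h(\bar x)\ge2Ms^2.
\end{equation}

\emph{First round.} Let $\nu=g/\|g\|$. For a fixed small $\bar\tau$ and $0<\tau\le\bar\tau$, one has $h(\opt+\tau\nu)\ge c\tau$. By \eqref{eq:eb}, these points lie in $\overline\Omega$, and hence in $\Omega$. For small $r$, the point $\opt+\bar\tau\nu$ lies in $\Omega_r$. So does the whole segment $s/2\le\tau\le\bar\tau$, since $s=\sqrt r$. Proposition~\ref{pr:survey} gives a site $\bar x$ within $s^2/3$ of $\opt+s\nu/2$. It has $h(\bar x)\ge cs/2-Ms^2/3$, and \eqref{eq:inv} follows.

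\emph{Actions (B1)--(B3).} Assume \eqref{eq:inv}. The site $\bar x$ is eligible, because $\opt\in Z$ and $\|\nabla\ell(\bar x)\|\ge c$. For every eligible $x$, \eqref{eq:err} gives $\|F-F_x^\pred\|\le Cs^2$ on $B(x,s)$. Comparing the selected pair $(x,\zeta)$ with $(\bar x,\opt)$ yields $\|F(\zeta)\|\le Cs^2$. By \eqref{eq:F},
\[
\|\zeta-\opt\|\le Cs^2\le R/2,\qquad R=ws^2.
\]
Also $\|\nabla h_x^\pred(\zeta)\|\ge c/2$, and $|\Lambda(\opt)|\le4Ms^3$ by \eqref{eq:lin}. The projection of $\opt$ onto the hyperplane $\{\Lambda=5Ms^3\}$ is therefore within $Cs^3\le s^+/2\le R/2$ of $\opt$, and it lies in $\Delta$. So the sweep takes place and has a site within $s^+$ of $\opt$. At this site $h\ge Ms^3\ge2M(s^+)^2$, which is \eqref{eq:inv} for the next round.

\emph{Action (B4).} After the sweep, $\ell(\hat\theta)\le\ell(\opt)+Cs^+$. Let $\theta\in Z$ and $\delta=\|\theta-\opt\|$. Then $\sigma(\theta)\le2s^++\delta$, so \eqref{eq:env} and \eqref{eq:growth} give $\delta^2\le C(s^++\delta^3)$. Since $\delta$ is small, $\delta\le C\sqrt{s^+}\le Cs$. Hence $\diam Z\le\sqrt s$, and the round does not abort. This completes the induction and contradicts the supposition.
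\end{proof}

Consider the execution that never aborts, and let $s_j,w_j$ be the values of $s,w$ in its round $j=0,1,\dots$ They obey
\[
w_{j+1}=\qb w_j-3\ln w_j\ge2w_j.
\]
The series $\sum_j(\ln w_j)/w_j$ converges, so $w_j\qb^{-j}$ decreases to a positive limit. Thus $s_j\le\exp(-c\qb^j)$.

By \eqref{eq:sweep} with $d=n-1$, a sweep has length at most $C(ws^2)^{n-1}(s^+)^{2-n}$. For $n=2$, this is at most $C/w$ by \eqref{eq:small}. For $n\ge3$, it equals
\[
Cw^{5-2n}s^{2(n-1)-\qb(n-2)}\le C/w,
\]
since $\qb\le q_{n-1}$. Each straight move has length at most $2s$. After round $0$, the retracing in (B3) covers part of the preceding sweep. The entire path therefore has finite length.

Let $x^{(j)}$ be the site selected in round $j$. For $j\ge1$, eligibility and (B4) give $\|x^{(j)}-\opt\|\le s_j+\sqrt{s_{j-1}}$, and round $j$ takes place in $B(x^{(j-1)},3s_{j-1})\cup B(x^{(j)},3s_j)$. For $j\ge2$, the error during round $j$ is thus at most $5\sqrt{s_{j-2}}\le5\exp(-c\qb^j)$. Each round has one wait, so \eqref{eq:time} gives $T(\varepsilon)\le D\log_{\qb}\ln(1/\varepsilon)+C(D+1/\bar v)$ for $\varepsilon\le1/\e$.

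Sections~\ref{sec:safe}--\ref{sec:bd} prove the main result.

\begin{theorem}\label{th:upper}
Let $n\ge2$, $D>0$, and $\bar v>0$, let Assumption~\ref{as:1} hold, and let $q,\qb$ be given by \eqref{eq:q}. The controller of Steps~1--4 uses only $\Theta,\theta_0,m,M,D,\bar v$ and the measurements \eqref{eq:out}. It has the following properties.
\begin{enumerate}
\item[(i)] For all $t\ge0$, $\theta(t)\in\inte\Theta$ and $h(\theta(t))>0$. Moreover, $\ell(\hat\theta(t))\to\min_{\overline\Omega}\ell$.
\item[(ii)] If $\theta^\ast\in\Omega$, then $\theta(t)\to\theta^\ast$. For every $\rho\le1$ with $\theta^\ast\in\Omega_\rho$ and every $0<\varepsilon\le1/\e$,
\[
T(\varepsilon)\le D\log_q\ln(1/\varepsilon)+C\bigl(D\rho^{-n}+\rho^{1-n}/\bar v\bigr),
\]
where $C$ depends only on $n,m,M,\Theta$.
\item[(iii)] If Assumption~\ref{as:2} holds, then $\theta(t)\to\opt$. For every $0<\varepsilon\le1/\e$,
\[
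T(\varepsilon)\le D\log_{\qb}\ln(1/\varepsilon)+C'(D+1/\bar v),
\]
where $C'$ may also depend on $\ell,h,\theta_0$, but not on $D,\bar v,\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}
A prescribed safety margin $\mu<h(\theta_0)$ is obtained by applying the theorem to $h-\mu$.
\end{remark}

\begin{remark}
Suppose that the two outputs have unknown, different, time-varying delays in $[0,D]$. A controller that rests for time $D$ at every sampled point reads the same values and follows the same path. The safety and convergence statements of Theorem~\ref{th:upper} then remain valid. The time bounds are not claimed for this variant.
\end{remark}

\section{Limits Imposed by the Delay}\label{sec:lower}

Fix any safe controller. Constants in this section may also depend on $\theta_0$. Fix a smooth function $\psi:\R^n\to[0,1]$ that equals $1$ on $B(0,1/2)$ and vanishes outside $B^\circ(0,1)$. Let $K_\psi\ge1$ bound its derivatives of orders one to three. Fix also $a\in(0,1]$ with $B(\theta_0,(\sqrt n+4)a)\subset\Theta$.

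\subsection{Safe Advance During One Delay}

\begin{proposition}\label{pr:advance}
Let $(\ell,h)$ be admissible, with $\|\nabla^kh\|\le M-\mu$ for $k=1,2,3$ and some $\mu>0$. Put $\delta(t)=\min\{1,\dist(\theta(t),\theta((-\infty,t-D]))\}$. Then, for $t\ge0$,
\begin{equation}\label{eq:advance}
h(\theta(t))\ge\frac{\mu}{K_\psi}\delta(t)^3\qquad\text{and}\qquad h(\theta(t))\ge\exp\bigl(-C_h3^{t/D}\bigr),
\end{equation}
where $C_h$ depends only on $n,M,\mu,h(\theta_0)$.
\end{proposition}

\begin{proof}
For $\delta=\delta(t)=0$, the first inequality is safety. Otherwise consider
\[
\tilde h(\xi)=h(\xi)-\frac{\mu\delta^3}{K_\psi}\,\psi\Bigl(\frac{\xi-\theta(t)}{\delta}\Bigr).
\]
It agrees with $h$ on $\theta((-\infty,t-D])$, and $(\ell,\tilde h)$ is admissible. By (I), the trajectory of this pair also visits $\theta(t)$. Hence $\tilde h(\theta(t))\ge0$, which is the first inequality.

Let $g_j=\min_{t\le jD}h(\theta(t))\le h(\theta_0)$, and let $t\le(j+1)D$. If $\delta(t)<\min\{1,g_j/(2M)\}$, the Lipschitz bound gives $h(\theta(t))\ge g_j/2$. Otherwise the first inequality gives $h(\theta(t))\ge(\mu/K_\psi)\min\{1,g_j/(2M)\}^3$. Thus $g_{j+1}\ge c_hg_j^3$ for some $c_h>0$, and iteration yields $\sqrt{c_h}\,g_j\ge(\sqrt{c_h}\,g_0)^{3^j}$. This gives the second inequality.
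\end{proof}

\begin{remark}
For such a pair, no safe controller ever reaches $\{h=0\}$. By the first case of \eqref{eq:eb}, which needs no regularity assumption, $\overline\Omega\cap\{h>0\}$ is open and closed in $\Theta\cap\{h>0\}$. Every safe controller is therefore confined to $\overline\Omega$. The restriction to reachable optimizers in Theorem~\ref{th:upper} cannot be removed.
\end{remark}

\subsection{Information Gained During One Delay}

Let $B(p,a)\subset\Theta$, and put $\bar m=(m+M)/2$ and $\ell_0(\theta)=\frac{\bar m}2\|\theta-p\|^2$.

\begin{proposition}\label{pr:oracle}
Let $E$ be an affine subspace through $p$ of dimension $d\ge2$. Fix $h$ and an affine function $L$. Suppose that the trajectory of $(\ell_0+L,h)$ avoids $B^\circ(p,a)$ up to time $t_0\ge0$.

Then there is $\ell_\infty\in C^3(\R^n)$, with $mI\preceq\nabla^2\ell_\infty\preceq MI$, $\|\nabla^3\ell_\infty\|\le M$, and minimizer $p_\infty\in E\cap B(p,a/2)$, that has the following property. For every $0<\varepsilon\le a/3$, the trajectory of $(\ell_\infty+L,h)$ stays outside $B(p_\infty,\varepsilon)$ up to time
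\begin{equation}\label{eq:oracle}
t_0+D\log_{q_d}\ln(1/\varepsilon)-D\log_{q_d}\bigl(C\ln(\e+\bar vD)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Let $\eta\le1/4$ be a positive constant to be chosen. Put $t_j=t_0+jD$, $p_0=p$, $s_0=a$, and
\[
R_j=\eta2^{-j}s_j^2,\qquad s_{j+1}^{d-1}=\frac{R_j^d}{3^d(1+\bar vD)}.
\]
Then $s_{j+1}\le R_j\le s_j/4$. Functions $\ell_j$ and points $p_j\in E$ are constructed with two properties:
\begin{itemize}
\item $\ell_j(\theta)-\frac{\bar m}2\|\theta-p_j\|^2$ is constant on $B(p_j,s_j)$;
\item the trajectory of $(\ell_j+L,h)$ avoids $B^\circ(p_j,s_j)$ up to time $t_j$.
\end{itemize}
Both hold for $j=0$. Given them for $j$, write $s=s_{j+1}$. The arc traced during $[t_j,t_{j+1}]$ has length at most $\bar vD$. Its $s$-neighborhood is covered by at most $1+\bar vD/s$ balls of radius $2s$, and
\[
(1+\bar vD/s)(2s)^d\le2^d(1+\bar vD)s^{d-1}<R_j^d.
\]
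Comparing volumes in $E$ gives a point $p_{j+1}\in E\cap B(p_j,R_j)$ at distance at least $s$ from the arc. Note that $B(p_{j+1},s)\subset B(p_j,s_j/2)$. Define
\[
\ell_{j+1}(\theta)=\ell_j(\theta)-\bar m\,(p_{j+1}-p_j)^\top(\theta-p_j)\,\psi\Bigl(\frac{\theta-p_j}{s_j}\Bigr).
\]
Completing the square on $B(p_j,s_j/2)$ gives the first property. The change vanishes outside $B^\circ(p_j,s_j)$, so by (I) the trajectory is unchanged up to time $t_{j+1}$. This gives the second property.

For $0\le k\le3$, the $k$th derivative of $\ell_{j+1}-\ell_j$ is bounded by $CR_js_j^{1-k}\le C\eta2^{-j}$. Choose $\eta$ so that these bounds sum to at most $(M-m)/2$. Then $\ell_j$ converges in $C^3$ to a function $\ell_\infty$ with the stated derivative bounds. Its gradient vanishes at $p_\infty=\lim p_j$, which lies in every ball $B(p_j,s_j/2)$. Since $\ell_\infty=\ell_j$ outside $B^\circ(p_j,s_j)$, property (I) gives
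\[
\|\theta(t)-p_\infty\|\ge s_j/2\qquad\text{for }t\le t_j.
\]
Finally, $\ln(1/s_{j+1})\le q_d\ln(1/s_j)+C(j+\ln(\e+\bar vD))$. Dividing by $q_d^{j+1}$ and summing gives $s_j/2>\exp(-Aq_d^j)$ with $A=C\ln(\e+\bar vD)$. For $j=\max\{0,\lfloor\log_{q_d}(A^{-1}\ln(1/\varepsilon))\rfloor\}$, one has $s_j/2>\varepsilon$, and $t_j$ is at least \eqref{eq:oracle}.
\end{proof}

\subsection{Worst-Case Maps}

\emph{Interior optimizer.} Let $\beta\ge(2K_\psi)^{1/3}$ be a large constant. Take $\rho$ so small that $b=6\beta\rho\le a/2$. List the points of $(\theta_0+b\mathbb Z^n)\cap(\theta_0+[0,a]^n)$ as $x_0=\theta_0,x_1,\dots,x_N$ in serpentine order, so that consecutive points are lattice neighbors and the last coordinate never decreases. Then $N-1\ge c\rho^{-n}$. Put
\[
p=x_N+2ae_n,\qquad S_i=[x_{i-1},x_i]\ \ (1\le i\le N),\qquad S_{N+1}=[x_N,p]\cup B(p,a),
\]
and $S=\bigcup_iS_i$. If $|i-j|\ge2$, then $\dist(S_i,S_j)\ge b$. The closed $2\beta\rho$-neighborhoods $V_i$ of the sets $S_i$ therefore satisfy
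\begin{equation}\label{eq:gap}
\dist(V_i,V_j)\ge2\beta\rho\qquad(|i-j|\ge2).
\end{equation}

Let $\chi$ be the indicator of the $\beta\rho$-neighborhood of $S$, convolved with a standard mollifier of radius $\beta\rho$. Set $h=M\rho^3(2\chi-1)$. Then $h\le M\rho^3$, with equality on $S$, and $h<0$ outside $\bigcup_iV_i$. For $\beta$ large, depending only on $n$,
\[
\|\nabla^kh\|\le C_nM\rho^3(\beta\rho)^{-k}\le M/2\qquad(k=1,2,3).
\]
Hence $(\ell_0,h)$ is admissible, and $S\subset\Omega_\rho$ by the choice of $a$.

Consider the trajectory of this pair, which stays in $\bigcup_iV_i$. Proposition~\ref{pr:advance} with $\mu=M/2$ gives $\delta(t)\le\beta\rho<1$. The rate limit gives $\|\theta(t)-\theta(t-\beta\rho/\bar v)\|\le\beta\rho$. With $\tau=\max\{D,\beta\rho/\bar v\}$, every point $\theta(t)$ is thus within $\beta\rho$ of a point visited by time $t-\tau$.

Let $J(t)$ be the largest $i$ such that $V_i$ has been visited by time $t$. Then $J(0)=1$, and $J(t)\le J(t-\tau)+1$ by \eqref{eq:gap}. The ball $B(p,a)\subset V_{N+1}$ is therefore avoided up to time
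\[
t_0=(N-1)\tau\ge c\bigl(D\rho^{-n}+\rho^{1-n}/\bar v\bigr).
\]
Apply Proposition~\ref{pr:oracle} with $E=\R^n$ and $L=0$. The pair $(\ell_\infty,h)$ is admissible, its minimizer lies in $\Omega_\rho$, and its settling time is at least \eqref{eq:oracle}. If $\bar vD\le\e^{1/\rho}$, the subtracted term in \eqref{eq:oracle} is at most $CD\ln(1/\rho)$. For small $\rho$, this is at most $t_0/2$.

\medskip\noindent\emph{Active constraint.} Take
\[
p=\theta_0-2ae_n,\qquad h(\theta)=\tfrac M2e_n^\top(\theta-p),\qquad E=\{h=0\},\qquad\lambda=\frac{ma}{2M}.
\]
For $n\le4$, let $\ell_\infty=\ell_0$ and $p_\infty=p$. For $n\ge5$, obtain $\ell_\infty$ and $p_\infty$ from Proposition~\ref{pr:oracle} with $L=\lambda h$, $d=n-1$, and $t_0=0$. Put $\ell=\ell_\infty+\lambda h$.

Since $\|\nabla\ell(p_\infty)\|=ma/4$, the unconstrained minimizer of $\ell$ lies in $B(p,3a/4)\subset\inte\Theta$. So $(\ell,h)$ is admissible. Here $\overline\Omega=\Theta\cap\{h\ge0\}$ and $\nabla\ell(p_\infty)=\lambda\nabla h$. By strong convexity, Assumption~\ref{as:2} holds with $\opt=p_\infty$ and $\xi'=\theta_0$.

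For $n\ge5$, one has $\qb=q_{n-1}$, and \eqref{eq:oracle} gives $T(\varepsilon)\ge D\log_{\qb}\ln(1/\varepsilon)-O(1)$. For $n\le4$, one has $\qb=3$. The same bound then follows from the second inequality in \eqref{eq:advance}, because $\|\theta(t)-\opt\|\ge h(\theta(t))/M$.

These two constructions prove the converse to Theorem~\ref{th:upper}.

\begin{theorem}\label{th:lower}
Let $n\ge2$. There are $c,\rho_0,\varepsilon_0>0$, depending only on $n,m,M,\Theta,\theta_0$, such that the following statements hold for all $D,\bar v>0$ and every deterministic safe controller.
\begin{enumerate}
\item[(i)] If $0<\rho\le\rho_0$ and $\bar vD\le\e^{1/\rho}$, there is an admissible pair with $\theta^\ast\in\Omega_\rho$ for which
\[
T(\varepsilon)\ge D\log_q\ln(1/\varepsilon)+c\bigl(D\rho^{-n}+\rho^{1-n}/\bar v\bigr)\qquad\text{for all }0<\varepsilon\le\varepsilon_0.
\]
\item[(ii)] There is an admissible pair satisfying Assumption~\ref{as:2} for which
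\[
T(\varepsilon)\ge D\log_{\qb}\ln(1/\varepsilon)-O(1)\qquad\text{as }\varepsilon\to0.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In the range of (i), the minimax settling time exceeds $D\log_q\ln(1/\varepsilon)$ by an amount of exact order $D\rho^{-n}+\rho^{1-n}/\bar v$, even if the controller is told $\rho$. With known maps, time $C\rho^{1-n}/\bar v$ would suffice by Proposition~\ref{pr:survey}. An active constraint lowers the optimal order from $4$ to $3$ when $n=2$, leaves it at $3$ when $n=3$, and raises it when $n\ge4$.
\end{remark}

\section{A Case Study: Obstacle Avoidance}\label{sec:case}

The example of \cite[Section~5]{GO} is treated here analytically. It has $n=2$, $D=5$~s, $\theta_0=(-2,-2)$, $\theta^\ast=(2,4)$, and
\begin{gather*}
\ell(\theta)=100+\tfrac12(\theta-\theta^\ast)^\top\begin{bmatrix}10&3\\3&2\end{bmatrix}(\theta-\theta^\ast)+\tfrac1{12}\|\theta-\theta^\ast\|^4,\\
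h(\theta)=\tfrac12\bigl(\|\theta-\theta_{\rm obs}\|^2-1\bigr),\qquad\theta_{\rm obs}=(1,2).
\end{gather*}
On $\Theta=[-5,5]^2$, Assumption~\ref{as:1} holds with $m=1$ and $M$ large, and $\theta^\ast\in\Omega$. By \eqref{eq:round}, the error is at most $\exp(-4^j)$ from interior round $j$ onward. The duration of a round tends to $5$~s, and each round quadruples the number of guaranteed digits.

Next take $\ell=\frac12\|\theta-\theta^\ast\|^2$ with $\theta^\ast=(1,4)$ and $\theta_0=(1,-2)$. With a scalar gain, the ideal QP of \cite[Section~2.4]{GO} is symmetric under reflection in the vertical line through $\theta_0$. On that line its unique solution is therefore vertical. Safe motion along the line cannot pass $(1,1)$, so the error stays at least $3$, even with exact derivatives and no delay. Theorem~\ref{th:upper}(ii) gives exact convergence for these same data.

Finally, keep this objective and place the target inside the obstacle, at distance $\delta\in(0,1)$ from its center. Assumption~\ref{as:2} then holds with $\opt=\theta_{\rm obs}+(\theta^\ast-\theta_{\rm obs})/\delta$, $\lambda=1-\delta$, and $W=\delta I$. The parameter converges to $\opt$ with order $3$ per delay interval. If $M$ strictly exceeds the derivative norms of $h$, Proposition~\ref{pr:advance} shows that no safe controller has a higher order on this particular instance.

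\section{Conclusion}\label{sec:end}

With exact measurements and known derivative and convexity bounds, neither a long delay nor a nonconvex safe set prevents strictly safe, exact convergence to a reachable minimizer. In the worst case, the delay costs on the order of $\rho^{-n}$ delay intervals to pass the obstacles. It also limits the final order of convergence to $2n/(n-1)$ per interval, or to $\min\{3,q_{n-1}\}$ for a regular, nondegenerate active constraint. A single controller attains all these limits. The analysis relies on exact measurements, and the corresponding settling times under noise are left open.

\begin{thebibliography}{99}

\bibitem{Ang} B.~A. Ang\'elico, L.~F.~O. Chamon, S.~Paternain, A.~Ribeiro, and G.~J. Pappas. Source seeking in unknown environments with convex obstacles. arXiv:1909.07496, 2019.

\bibitem{BKS} J.~Brown Kramer and L.~Sabalka. Multidimensional online robot motion. arXiv:0903.4696, 2009.

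\bibitem{GKN} A.~Ghaffari, M.~Krsti\'c, and D.~Ne\v{s}i\'c. Multivariable Newton-based extremum seeking. \emph{Automatica}, 48(8):1759--1767, 2012.

\bibitem{GO} A.~Ghaffari and T.~R. Oliveira. Safe Newton-based extremum seeking for static maps with delayed output measurements. arXiv:2609.15537, 2026.

\bibitem{Guo1} B.~Guo, Y.~Jiang, M.~Kamgarpour, and G.~Ferrari-Trecate. Safe zeroth-order convex optimization using quadratic local approximations. arXiv:2211.02645, 2022.

\bibitem{Guo2} B.~Guo, Y.~Wang, Y.~Jiang, M.~Kamgarpour, and G.~Ferrari-Trecate. Safe zeroth-order optimization using linear programs. arXiv:2304.01797, 2023.

\bibitem{JFY} A.~Jbara, E.~Fridman, and X.~Yang. Extremum seeking of static maps in the presence of unknown large time-varying delays. arXiv:2604.04754, 2026.

\bibitem{KW} M.~Krsti\'c and H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. \emph{Automatica}, 36(4):595--601, 2000.

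\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{OKT} T.~R. Oliveira, M.~Krsti\'c, and D.~Tsubakino. Extremum seeking for static maps with delays. \emph{IEEE Transactions on Automatic Control}, 62(4):1911--1926, 2017.

\bibitem{PT} J.~I. Poveda and A.~R. Teel. Hybrid set-seeking systems: Model-free feedback optimization via hybrid inclusions. arXiv:2512.15678, 2025.

\bibitem{RAT} M.~F. Reis, A.~P. Aguiar, and P.~Tabuada. Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria. \emph{IEEE Control Systems Letters}, 5(2):731--736, 2021.

\bibitem{Sui} Y.~Sui, A.~Gotovos, J.~Burdick, and A.~Krause. Safe exploration for optimization with Gaussian processes. In \emph{International Conference on Machine Learning}, pages 997--1005, 2015.

\bibitem{TP} A.~R. Teel and D.~Popovi\'c. Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming. In \emph{American Control Conference}, 2001.

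\bibitem{VIT} A.~P. Vinod, A.~Israel, and U.~Topcu. Constrained, global optimization of functions with Lipschitz continuous gradients. arXiv:2011.08997, 2020.

\bibitem{WMN} Q.~Wang, P.~McNamee, and Z.~Nili Ahmadabadi. Logarithmic barrier functions for practically safe extremum seeking control. arXiv:2604.03138, 2026.

\bibitem{WKS} A.~Williams, M.~Krsti\'c, and A.~Scheinker. Semi-global practical extremum seeking with practical safety. arXiv:2309.15401, 2023.

\bibitem{YDK} C.~T. Yilmaz, M.~Diagne, and M.~Krsti\'c. Unbiased extremum seeking for PDEs. arXiv:2403.16462, 2024.

\bibitem{YC} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.

\end{thebibliography}
\end{document}
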